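# Momentum Separates the EM Algorithm from Its Old-Mean Variant: Exponential Gaps for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Key words:** EM algorithm, Gaussian mixture, lower bound, momentum, over-relaxation, overspecification

**Abstract.** Xu (1997) proved that the EM algorithm and its variant VEM, which centres each covariance update at the old mean, have the same local rate for every amount of momentum. We show that this equivalence cannot be extended to iteration counts, even up to a polynomial and even for starts arbitrarily close to the solution. Our example has two weakly separated Gaussians in the plane with all parameters free. The data are either the population or a specially constructed finite set. If $\kappa$ is the condition number, EM, VEM and optimally tuned Momentum EM reach accuracy $\delta$ in $O(\kappa\log(1/\delta))$ iterations from a start at distance $O(\kappa^{-1/40})$. Optimally tuned Momentum VEM stalls from that start for $\exp(\Omega(\kappa^{19/20}))$ iterations. The gap can reverse when a mixture is fitted to a single Gaussian population. From an open set of starts with nearly coincident components, Momentum VEM with a constant momentum depending on $\delta$ needs $O(\log^2(1/\delta))$ iterations. From a symmetric two-component start in this set, Momentum EM needs $\Omega(\delta^{-6})$ under every schedule in $[0,2]$.

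## 1. Introduction

The EM algorithm [3] for Gaussian mixtures centres each covariance update at the new mean. The variant VEM analysed by Xu and Jordan [16] centres it at the old mean. Either increment can be multiplied by a factor $\eta$, a device known as momentum or over-relaxation [9]. We call the resulting algorithms MEM and MVEM.

Xu [15] observed that the two updates differ at second order. He concluded that MEM and MVEM have the same local rate, and proposed tuning $\eta$ by means of a bound on that rate. We ask how much further the equivalence goes.

Later work reinforced the local picture. VEM is a conditional maximization algorithm, and such algorithms keep the rate of EM when their parameter blocks are orthogonal [11]. The best constant $\eta$ is determined by two eigenvalues of the Jacobian [9, 6]. Van Dyk and Meng [13] found in other models that asymptotic rates can be poor guides to the best order of conditional maximizations. Known failures on a larger scale include bad local maxima for mixtures of three or more Gaussians [7] and exponentially slow gradient descent on a purpose-built chain of saddles [4]. We know of no earlier superpolynomial separation of MEM from MVEM.

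Section 2 gives such a separation for a correctly specified mixture with a nonsingular Hessian. It also shows that the locally optimal momentum can make VEM exponentially slower than it is without momentum.

Section 3 treats overspecified mixtures, where the same effect is useful. Dwivedi et al. [5] showed that EM can contract as slowly as $1-c\theta^6$ in this case, where $2\theta$ is the distance between two fitted means. Fast convergence has since been obtained in three ways:

- by exponentially growing steps, for two symmetric components with a common covariance [10];
- by constraining the means to a simplex, with known covariances and suitable fixed weights [1];
- by interleaving long Polyak steps, with known covariances [14].

Our result allows any number of components with free weights, means and covariances, and uses no step larger than 2. Unlike [14], it requires the truth to be a single Gaussian.

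Both results come from one mechanism. For $\eta$ near 2, the common mean and covariance of the components oscillate with period two. Under MVEM this oscillation pulls the components together. Stabilization by fast oscillation is a classical idea [8], and two-step maps are a familiar tool for large-step gradient descent [2]. Our contribution is to show that the second-order term discarded in [15] has this effect.

## 2. Inequivalence of MEM and MVEM at a Regular Solution

Consider the mixture $P(x|\Theta)=\sum_{j=1}^K\alpha_j\mathcal N(x|m_j,\Sigma_j)$ on $\mathbb R^n$, with posterior probabilities $h_j(x)$. Let $\mathbb E$ denote the average over the data, which may be a finite set or a population. The EM update is

$$\alpha_j^+=\mathbb E h_j,\qquad m_j^+=\frac{\mathbb E[h_jx]}{\alpha_j^+},\qquad \Sigma_j^+=\frac{\mathbb E[h_j(x-m_j^+)(x-m_j^+)^T]}{\alpha_j^+}. \tag{1}$$

VEM replaces $\Sigma_j^+$ by

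$$\Sigma_j^++(m_j^+-m_j)(m_j^+-m_j)^T. \tag{2}$$

If $M$ is either update map, its momentum version is

$$\Theta^{(k+1)}=(1-\eta)\Theta^{(k)}+\eta M(\Theta^{(k)}).$$

For a vector $\Delta$ and a symmetric matrix $D$, put $|(\Delta,D)|^2=|\Delta|^2+\frac12\operatorname{tr}D^2$. Let $\operatorname{err}(\Theta)$ be the resulting Euclidean distance from $\Theta$ to a solution $\Theta^*$, including the weights and minimized over relabellings. A parameter is *valid* if its weights are positive and its covariances are positive definite.

Call a fixed point $\Theta^*$ *regular* if the observed information $\mathcal I_o$, the negative Hessian of $\mathbb E\log P(x|\Theta)$ in the free parameters, is positive definite there. Both maps then have Jacobian $I-\mathcal I_c^{-1}\mathcal I_o$, where $\mathcal I_c$ is the complete-data information. The eigenvalues of $\mathcal I_c^{-1}\mathcal I_o$ lie in $(0,1]$ [3, 15].

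The identity $\sum_j\alpha_j^+m_j^+=\mathbb Ex$ makes the Jacobian singular, so the largest of these eigenvalues is 1. Write $1/\kappa$ for the smallest. The local rate of both MEM and MVEM, meaning the spectral radius of their Jacobian, is then $\max\{|1-\eta|,|1-\eta/\kappa|\}$. It is least at

$$\eta_{\rm opt}=2-\frac{2}{\kappa+1},\qquad\text{where it equals }\frac{\kappa-1}{\kappa+1}. \tag{3}$$

This is the classical optimum [9, 6]. The value $\eta^*$ in [15] minimizes an upper bound on the rate and may differ from it.

For the example, take $n=K=2$ and define

$$\Theta^*:\quad \alpha_\pm=\tfrac12,\quad m_\pm=(0,\pm a),\quad \Sigma_\pm=\Sigma^*=\operatorname{diag}(1,1-a^2), \tag{4}$$

$$\Theta^{(0)}:\quad \alpha_\pm=\tfrac12,\quad m_\pm=(r,\pm(1-r)a),\quad \Sigma_\pm=(1-r)\Sigma^*. \tag{5}$$

The algorithms update all eleven parameters.

**Theorem 1.** *There are absolute constants $r_0,c,C>0$ such that the following holds for $0<r\le r_0$ and $0<a\le r^4/2$. The data may be the population $P(x|\Theta^*)$ or a suitable finite set depending only on $a$. All algorithms start at (5).*

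*(1) The solution $\Theta^*$ is regular, $ca^{-10}\le\kappa\le Ca^{-10}$, and $\operatorname{err}(\Theta^{(0)})\le Cr$.*

*(2) EM reaches $\Theta^*$ in one step. MEM with $0<\eta<2$ has $\operatorname{err}(\Theta^{(k)})\le Cr|1-\eta|^k$. VEM has $\operatorname{err}(\Theta^{(k)})\le C(1-a^6)^{k/2}$.*

*(3) For every $\eta\in[2-a,2)$, a range that contains $\eta_{\rm opt}$, the MVEM iterates are valid and satisfy*

$$\operatorname{err}(\Theta^{(k)})\ge a/2\qquad\text{for all }k\le\exp\!\Big(\frac{cr^2}{2-\eta}\Big).$$

Thus the numbers of iterations needed to reach an accuracy $\delta<a/2$ are as follows.

| | $\eta=1$ | $\eta=\eta_{\rm opt}$ |
|---|---|---|
| New mean (EM) | $1$ | $O(\kappa\log(1/\delta))$ |
| Old mean (VEM) | $O(\kappa^{3/5}\log(1/\delta))$ | $\exp(\Omega(r^2\kappa))$ |

With $a=r^4/2$, the initial error is $O(\kappa^{-1/40})$ and the stall lasts $\exp(\Omega(\kappa^{19/20}))$ iterations.

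The initial error cannot be made superpolynomially small in this family. Near $\Theta^*$, the four maps in the table have uniformly bounded second derivatives. Their Jacobians at $\Theta^*$ have norm at most $1-1/\kappa$ in the metric $\mathcal I_c$. Hence all four contract by $1-1/(2\kappa)$ in a ball of radius $c/\kappa$.

By continuity, the three fast algorithms therefore need $O(\kappa\log(\kappa/\delta))$ iterations throughout some neighbourhood of (5). The proof of part (3) also covers a neighbourhood. So the separation does not depend on the symmetry of the start.

In Theorem 1 the accuracy $a/2$ shrinks as $\kappa$ grows. Four components remove this dependence.

**Corollary.** *Let $n=3$ and $K=4$, and fix a sufficiently small $r$. There are correctly specified regular population problems with $\kappa\to\infty$, each with a start from which, at $\eta=\eta_{\rm opt}$, MEM has error at most $Cr\big(\frac{\kappa-1}{\kappa+1}\big)^k$, while MVEM has error at least $r^4/8$ for all $k\le e^{cr^2\kappa}$.*

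## 3. The Momentum VEM on Overspecified Mixtures

Fix $n\ge1$, $K\ge2$, a vector $v\ne0$, and a symmetric matrix $B$ that is positive or negative definite. Let $U_r$ be the open set of parameters satisfying, for all $j$,

$$\alpha_j>\frac1{2K},\qquad |(m_1,\Sigma_1-I)-r(v,B)|<r^2,\qquad |(m_j-m_1,\Sigma_j-\Sigma_1)|<r^4 .$$

The start (5) lies in $U_r$ for $v=(1,0)$ and $B=-I$.

**Theorem 2.** *There are $r_0,c,C>0$, depending only on $n,K,v,B$, such that the following holds for each $0<r\le r_0$ and each fixed start in $U_r$.*

*(1) Let the data be the population $\mathcal N(0,I)$, and let $\delta$ be sufficiently small in terms of $r$. Run MVEM with the constant $\eta=2-cr^2/\log(1/\delta)$. At iteration $\lceil\log^2(1/\delta)/(cr^2)\rceil$, every $(m_j,\Sigma_j)$ is within $C\delta$ of $(0,I)$. Alternatively, $T$ steps with $\eta=2$ followed by two steps with $\eta=1$ give accuracy $Ce^{-cr^2T}$.*

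*(2) Let the data be $N$ independent draws from $\mathcal N(0,I)$, and use the constant $\eta$ and iteration count of part (1) with $\delta=1/N$. With probability tending to one as $N\to\infty$, every component ends within $C/N$ of the sample mean and covariance.*

*(3) Let $n=K=2$, let the data be the population $\mathcal N(0,I)$, and start at (5) with $0<a\le r^4/2$. For every sequence $\eta_k\in[0,2]$, even one chosen adaptively, MEM satisfies $|m_\pm^{(k)}|\ge c(a^{-6}+k)^{-1/6}$.*

Part (3) extends the sixth-power law of [5] to momentum schedules. Part (2) does not conflict with minimax lower bounds for singular mixtures, because Theorem 1 shows that MVEM also merges components that are truly distinct.

## 4. Proofs of the Theorems

### 4.1. The merging lemma

Suppose that $\mathbb Ex=0$ and $\mathbb Exx^T=I$. On pairs consisting of a vector and a symmetric matrix, define

$$F(b,A)=\operatorname{Cov}\big((x,xx^T),\ b^Tx+\tfrac12x^TAx\big).$$

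This operator is self-adjoint, with quadratic form $\operatorname{Var}(b^Tx+\frac12x^TAx)$. If the coordinates of $x$ are independent and symmetric, the form equals

$$|b|^2+\sum_{i<j}A_{ij}^2+\tfrac14\sum_i(\mathbb Ex_i^4-1)A_{ii}^2. \tag{6}$$

In particular, $F=\mathrm{Id}$ for Gaussian data.

Write $\eta=2-\varepsilon$ and $\lambda=1-\varepsilon$. We use the coordinates

$$w=(\mu,Y)=\big(m_1,\ \Sigma_1-I-m_1m_1^T/\lambda\big),\qquad z_j=(m_j-m_1,\ \Sigma_j-\Sigma_1),$$

and put $|z|=\max_j|z_j|$ and $\hat w=(v,B)$.

**Lemma.** *Fix $n,K,v,B$ and $\Gamma$. There are $r_0,c,C>0$ with the following property. Let $0<r\le r_0$, $0<\varepsilon\le r^4$ and $0\le\chi\le r^4$, and put $\Lambda=r^2/\varepsilon$. Suppose that the data are standardized as above, that $\mathbb E|x|^6\le\Gamma$, and that*

$$(1-r^4)\mathrm{Id}\preceq F\preceq(1+\chi)\mathrm{Id}.$$

*Start MVEM in $U_r$. For $k\le\min\{e^{c\Lambda},1/\chi\}$, with $1/0=\infty$, its iterates are valid and satisfy:*

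*(a) if $k\le1/\varepsilon$, then $|z^{(k)}|\le Cr^4e^{-cr^2k}$ and $|w^{(k)}-(-\lambda)^kr\hat w|\le Cr^2$;*

*(b) if $k\ge1/\varepsilon$, then $|z^{(k)}|\le e^{-2c\Lambda}$ and $|w^{(k)}|\le Cr\lambda^k+e^{-c\Lambda}$.*

*If $\varepsilon=0$, the iterates are valid and (a) holds for all $k$.*

**Proof.** Constants depend only on $n,K,v,B,\Gamma$, and $r$ is taken sufficiently small throughout.

*Step 1: one iteration.* Work in a fixed small neighbourhood of $w=z=0$, with all $\alpha_j\ge1/(4K)$. The first two parameter derivatives of $h_j$ are $O(1+|x|^4)$. The sixth-moment bound therefore makes the update uniformly $C^2$.

At $z=0$ we have $h_j=\alpha_j$. Hence

$$\alpha_j^+=\alpha_j+O(|z|),\qquad (m_j^+,\Sigma_j^+)=(0,I)+O(|z|). \tag{7}$$

Write $\Sigma=\Sigma_1$, and use primes for the next iterate. At $z=0$, MVEM gives $\mu'=-\lambda\mu$ and $\Sigma'-I=-\lambda(\Sigma-I)+\eta\mu\mu^T$. These equations say exactly that $w'=-\lambda w$.

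To first order in $z_j=(\Delta,D)$, the log-ratio of component $j$ to component 1 is a constant plus $b^Tx+\frac12x^TAx$, where

$$A=\Sigma^{-1}D\Sigma^{-1},\qquad b=\Sigma^{-1}\Delta-A\mu .$$

The EM updates of these two components therefore differ, to first order, by $(\Delta^+,D^+)=F(b,A)$. Put $u=\Delta^+-\Delta$. The corrections in (2) differ, to first order, by $-\mu u^T-u\mu^T$. Consequently

$$\alpha'=\alpha+O(|z|),\qquad w'=-\lambda w+O(|z|),\qquad z_j'=L(w)z_j+O(|z|^2), \tag{8}$$

where

$$L(w)(\Delta,D)=(\Delta,D)+\eta\,\big(u,\ D^+-D-\mu u^T-u\mu^T\big).$$

Since $L(0)=\mathrm{Id}+\eta(F-\mathrm{Id})$, we have

$$\|L(w)\|\le1+2\chi+C|w|. \tag{9}$$

*Step 2: two iterations.* Replacing $(\eta,\lambda,F)$ by $(2,1,\mathrm{Id})$ changes $L$ by $O(r^4)$. After this replacement, $\Sigma^{-1}=I-Y+Y^2-\mu\mu^T+O(|w|^3)$. Substitution gives

$$L(w)=\mathrm{Id}+2N_1+2N_2+O(|w|^3+r^4),$$

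where the operators $N_1$ and $N_2$, linear and quadratic in $w$, are

$$N_1(\Delta,D)=\big(-Y\Delta-D\mu,\ -YD-DY\big),$$

$$\begin{aligned}N_2(\Delta,D)=\big(&(Y^2-\mu\mu^T)\Delta+(YD+DY)\mu,\\ &Y^2D+DY^2+YDY+\mu(Y\Delta)^T+(Y\Delta)\mu^T\big).\end{aligned}$$

We also have

$$N_1^2(\Delta,D)=\big(Y^2\Delta+2YD\mu+DY\mu,\ Y^2D+2YDY+DY^2\big).$$

The linear terms cancel over a period, leaving

$$L(-w)L(w)=\mathrm{Id}+G(w)+O(|w|^3+r^4), \tag{10}$$

where $G=4(N_2-N_1^2)$ is given by

$$G(w)(\Delta,D)=4\big(-\mu\mu^T\Delta-YD\mu,\ -YDY+\mu(Y\Delta)^T+(Y\Delta)\mu^T\big).$$

We claim that every eigenvalue of $G(\hat w)$ has negative real part. The cross terms in its quadratic form cancel:

$$\big\langle(\Delta,D),G(\hat w)(\Delta,D)\big\rangle=-4(v^T\Delta)^2-2\operatorname{tr}(DBDB).$$

Since $B$ is definite, $\operatorname{tr}(DBDB)>0$ for $D\neq0$. Suppose an eigenvalue has nonnegative real part. Applying the last identity to the real and imaginary parts of its eigenvector gives $D=0$. The matrix part of the eigenvalue equation then reads $v(B\Delta)^T+(B\Delta)v^T=0$. As $v\ne0$, this forces $\Delta=0$, a contradiction.

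By Lyapunov's theorem, there are a norm $|\cdot|_*$ and a constant $\gamma>0$ such that

$$\|\mathrm{Id}+tG(\hat w)\|_*\le e^{-\gamma t}\qquad\text{for all small }t\ge0. \tag{11}$$

Set $c=\gamma/256$.

*Step 3: the components merge.* Let $k_1$ be the least integer with $\lambda^{k_1}\le r^2$. We use the elementary bounds

$$1/\varepsilon<k_1\le3\varepsilon^{-1}\log(1/r),\qquad \Lambda\ge r^{-2},\qquad 1/\varepsilon\le\Lambda^2,$$

together with $\lambda^i\ge1/4$ for $i\le1/\varepsilon$.

For $k\le k_1$, assume inductively that $|z^{(i)}|\le r^3$ for $i<k$ and that $\sum_{i<k}|z^{(i)}|\le r^{3/2}$. By (8), the weights stay above $1/(4K)$ through time $k$, and

$$w^{(i)}=(-\lambda)^ir\hat w+O(r^{3/2})\quad(i\le k),\qquad w^{(i+1)}=-w^{(i)}+O(r^3)\quad(i<k).$$

For $i+2\le k$, equations (8) and (10) give

$$z_j^{(i+2)}=\big(\mathrm{Id}+r^2\lambda^{2i}G(\hat w)\big)z_j^{(i)}+O(r^{5/2}|z^{(i)}|).$$

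By (11), it follows that $|z^{(i+2)}|_*\le\exp(-\gamma r^2\lambda^{2i}+Cr^{5/2})|z^{(i)}|_*$. We multiply these inequalities, allowing a constant factor for a final odd step and for the change of norm. This yields

$$|z^{(k)}|\le\begin{cases}Cr^4e^{-4cr^2k},&k\le1/\varepsilon,\\ Cr^4\exp(-4c\Lambda+Cr^{5/2}k_1)\le e^{-3c\Lambda},&1/\varepsilon\le k\le k_1.\end{cases} \tag{12}$$

The last inequality uses $r^{5/2}k_1\le3r^{1/2}\log(1/r)\Lambda$. Summing (12) gives

$$\sum_{i\le k}|z^{(i)}|\le Cr^2+k_1e^{-3c\Lambda}\le C'r^2 .$$

This closes the induction. Together with (8), it also proves (a). When $\varepsilon=0$, the same induction runs for all $k$ using only the first line of (12).

*Step 4: the components stay merged.* Put $\zeta=e^{-2c\Lambda}$. Let $k\le\min\{e^{c\Lambda},1/\chi\}$, and assume that $|z^{(i)}|\le\zeta$ for $1/\varepsilon\le i<k$. By (12), this assumption holds for $k\le k_1+1$.

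Then $\sum_{i<k}|z^{(i)}|\le Cr^2+k\zeta=O(r^2)$, so (8) continues to apply. For $i\le k$ it gives

$$|w^{(i)}|\le\lambda^i|w^{(0)}|+C\sum_{l<i}\lambda^{i-1-l}|z^{(l)}|\le Cr\lambda^i+C\zeta/\varepsilon, \tag{13}$$

where we split the sum at $l=1/\varepsilon$. If $k>k_1$, apply (9) from time $k_1$ onward:

$$\begin{aligned}|z^{(k)}|&\le e^{-3c\Lambda}\exp\big(2\chi k+Cr\lambda^{k_1}/\varepsilon+Ck\zeta/\varepsilon\big)\\&\le e^{-3c\Lambda}\exp\big(2+Cr\Lambda+C\Lambda^2e^{-c\Lambda}\big)\le\zeta .\end{aligned}$$

This closes the second induction. Since $C\zeta/\varepsilon\le e^{-c\Lambda}$, equation (13) completes (b). Validity follows because $w$ and $z$ stay small and the weights stay above $1/(4K)$. ∎

### 4.2. Proof of Theorem 1

We first treat the population. Its coordinates are independent, symmetric and standardized. Moreover $\mathbb Ex_2^4=3-2a^4$, $\mathbb Ex_2^6=15+O(a^4)$ and $\mathbb Ex_2^8=105+O(a^4)$.

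**Part (1).** The bound on the initial error is immediate. The matrix $\mathcal I_c$ is bounded above and below by positive multiples of the identity, uniformly in $a$. It therefore suffices to show that the least eigenvalue of $\mathcal I_o$ has order $a^{10}$.

A tangent vector $\dot\Theta$ changes the density by $\dot P$, and its observed information is $\int\dot P^2/P$. We have $\int e^{\xi^Tx}\dot P\,dx=e^{\xi^T\Sigma^*\xi/2}y(\xi)$, where

$$y(\xi)=Q_+(\xi)e^{a\xi_2}+Q_-(\xi)e^{-a\xi_2},\qquad Q_\pm(\xi)=\dot\alpha_\pm+\tfrac12\dot m_\pm^T\xi+\tfrac14\xi^T\dot\Sigma_\pm\xi .$$

Suppose that $\int\dot P^2/P\le1$. By Cauchy–Schwarz, the moments of $\dot P$ through order five are $O(1)$. The same then holds for the derivatives of $y$ at zero through order five.

For $\omega=(s,1)$ with $s\in\{0,\pm1\}$, the function $t\mapsto y(t\omega/a)$ lies in the six-dimensional kernel of $(\partial_t^2-1)^3$. Its derivatives of orders $0,\dots,5$ at zero determine it linearly, and they are $O(a^{-5})$. Thus the coefficients of $Q_\pm(t\omega/a)$, and hence those of $Q_\pm(t\omega)$, are $O(a^{-5})$. The three lines determine $Q_\pm$, so $|\dot\Theta|=O(a^{-5})$. This proves regularity and $\kappa\le Ca^{-10}$.

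For the opposite bound, take $y(\xi)=\psi(a\xi_2)$ with

$$\psi(t)=(3+t^2)\sinh t-3t\cosh t=O(t^5).$$

This choice comes from a tangent vector with $\dot\alpha_\pm=\pm3/2$. Let $\phi=\mathcal N(\cdot|0,\Sigma^*)$, and note that $P\ge\phi/2$. Expanding $\dot P/\phi$ in Hermite polynomials gives

$$\int\frac{\dot P^2}{P}\le2\int\frac{\dot P^2}{\phi}=2\sum_{i\ge5}\frac{\psi^{(i)}(0)^2}{i!}\Big(\frac{a^2}{1-a^2}\Big)^i=O(a^{10}).$$

Hence $\kappa\ge ca^{-10}$.

**Part (2), EM and MEM.** For $|t|\le1$, put $\Theta(t)=\Theta^*+t(\Theta^{(0)}-\Theta^*)$. Its means are $(tr,\pm(1-tr)a)$ and its common covariance is $(1-tr)\Sigma^*$. Its posterior probabilities are therefore

$$h_\pm=\tfrac12\big(1\pm\tanh(\beta x_2)\big),\qquad \beta=a/(1-a^2),$$

independently of $t$. So EM maps the whole segment to $\Theta^*$, and the MEM iterates are exactly $\Theta((1-\eta)^k)$.

**Part (2), VEM.** Let $f(y)=\mathbb E[x_2\tanh(yx_2)]$. Taylor expansion gives, for $|y|\le1$,

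$$\begin{gathered}f(y)=y-(1-\tfrac23a^4)y^3+2y^5-\tfrac{17}3y^7+R(y),\\ R(0)=0,\qquad R'(y)=O(a^4y^4+y^8).\end{gathered} \tag{14}$$

Put $g(\theta)=f(\theta/(1-\theta^2))$. Since $\Theta^*$ is fixed, $g(a)=a$. For $|\theta|\le2a$, equation (14) gives

$$g'(\theta)=1+2a^4\theta^2-\tfrac{14}3\theta^6+O(a^8).$$

Thus, for a small absolute constant $c_0$,

$$1-3a^6\le g'(\theta)\le1-2a^6\qquad\text{if }|\theta-a|\le c_0a. \tag{15}$$

Consider parameters with equal weights and

$$m_\pm=(0,\pm\theta),\qquad \Sigma_\pm=\begin{pmatrix}p&\pm d\\ \pm d&q\end{pmatrix},\qquad q=1-\theta^2+s^2.$$

By (2), the first VEM iterate has this form, with $\theta=a$, $p=1+r^2$, $d=-ar^2$ and $s=ar$. For any such parameter,

$$h_+-h_-=\tanh\big(x_2(b+tx_1)\big),\qquad b=\frac{p\theta}{pq-d^2},\qquad t=\frac d{pq-d^2}.$$

By symmetry, VEM preserves this form. Marking the new values by bars, we have

$$\bar\theta=\mathbb Ef(b+tx_1),\qquad \bar d=\mathbb E[x_1f(b+tx_1)],\qquad \bar p=1,\qquad \bar s=\bar\theta-\theta .$$

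Assume that $1\le p\le2$ and $|\theta-a|,|d|,|s|\le c_0a$. Then

$$b=\frac{\theta}{1-\theta^2}+O\big(a(d^2+s^2)\big),\qquad |t|\le\frac{|d|}{1-\theta^2-d^2}.$$

The function $b\mapsto\mathbb Ef(b+tx_1)-f(b)$ vanishes at zero. Its derivative is $O(t^2)$, because $f'''$ is bounded. Hence, for an absolute constant $C_1\ge1$,

$$|\bar\theta-g(\theta)|\le C_1a(d^2+s^2). \tag{16}$$

Also, $f'(y)=1-3y^2+O(a^4y^2+y^4)$ for all real $y$. Therefore

$$\bar d=t\int_0^1\mathbb E[x_1^2f'(b+\sigma tx_1)]\,d\sigma=t\big(1-3\theta^2+O(d^2+a^4)\big).$$

After decreasing $c_0$ if necessary, this gives $|\bar d|\le(1-a^2)|d|$. Equations (15) and (16) give

$$\begin{aligned}|\bar\theta-a|&\le(1-2a^6)|\theta-a|+C_1a(d^2+s^2),\\ |\bar s|&\le3a^6|\theta-a|+C_1a(d^2+s^2)=O(a^3).\end{aligned}$$

Define $\Phi=|\theta-a|+s^2+3C_1d^2/a$. Using $\bar s^2\le|\bar s|/3$, we obtain

$$\bar\Phi\le(1-a^6)|\theta-a|+2C_1as^2+(1-a^2/3)\,3C_1d^2/a\le(1-a^6)\Phi .$$

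At the first iterate, $\Phi=a^2r^2+3C_1ar^4\le c_0^2a$. This bound and $\bar s=O(a^3)$ keep the assumptions in force at every step. From the second iterate on, $p=1$ and $\operatorname{err}\le C\sqrt\Phi$. The claimed rate follows.

**Part (3).** By (6), $(1-a^4)\mathrm{Id}\preceq F\preceq\mathrm{Id}$. The lemma therefore applies with $\chi=0$, $v=(1,0)$, $B=-I$ and $\varepsilon=2-\eta\le a$.

For $k\le1/\varepsilon$, part (a) gives $|m_1^{(k)}|\ge r/8$. Both true means have norm $a$, so the error exceeds $a/2$.

For $1/\varepsilon\le k\le e^{c\Lambda}$, part (b) and $\Lambda\ge a^{-1/2}$ show that the fitted means are within $e^{-2c\Lambda}\le a$ of each other. The true means are $2a$ apart, so the error is again at least $a/2$. Finally, (3) and part (1) give $2-\eta_{\rm opt}=O(a^{10})\le a$.

**Finite data.** We use the averaging-set theorem of Seymour and Zaslavsky [12]. Given a probability measure of full support on a path-connected space and finitely many continuous integrable functions, it provides a finite set on which the average of each function equals its integral.

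Apply it to each of the two marginals, with the functions

$$x^i\tanh^l(\beta x),\qquad 0\le i\le10,\quad 0\le l\le2 .$$

Each function is even or odd, so adjoining the negatives of the points, with multiplicity, preserves the averages. Take as data the Cartesian product of the two symmetrized sets.

At $\Theta^*$, the update (1) and both information matrices depend on the data only through these averages. Thus $\Theta^*$ remains a regular fixed point with the same $\kappa$. The proofs of parts (2) and (3) used only these averages and the independence and symmetry of the coordinates. ∎

### 4.3. Proof of the Corollary

Put $a=r^4/4$ and let $0<a'\le a$. Take equal weights, means $m_j^*=(0,\pm a,\pm a')$, and common covariance $\Sigma^*=\operatorname{diag}(1,1-a^2,1-a'^2)$.

This solution is regular because exponentials $e^{\xi^Tm_j^*}$ with distinct means are linearly independent over polynomials. Moving weight between the components at $(0,a,\pm a')$ has score $4(h_i-h_j)$, which is bounded and tends to zero pointwise as $a'\to0$. Hence $\kappa\to\infty$.

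Start with equal weights, means $(r,0,0)+(1-r)m_j^*$ and covariance $(1-r)\Sigma^*$. The posterior probabilities are again constant along $\Theta(t)$, which gives the bound for MEM. This start lies in $U_r$ for $v=(1,0,0)$ and $B=-I$, and (6) again gives $(1-a^4)\mathrm{Id}\preceq F\preceq\mathrm{Id}$. For large $\kappa$, the argument of Theorem 1(3) shows that MVEM keeps an error of at least $a/2$ for $k\le e^{cr^2\kappa}$. ∎

### 4.4. Proof of Theorem 2

**Part (1).** Apply the lemma with $\chi=0$, with $\Gamma$ larger than the Gaussian sixth moment, and with $\varepsilon=cr^2/\log(1/\delta)$. Then $e^{-c\Lambda}=\delta$. For small $\delta$ we have $\varepsilon\le r^4$, and $k=\lceil\varepsilon^{-1}\log(1/\delta)\rceil$ lies between $1/\varepsilon$ and $1/\delta$. Since $\lambda^k\le\delta$, part (b) proves the first claim.

For the second claim, the case $\varepsilon=0$ gives $|z|\le Ce^{-cr^2T}$ after $T$ steps. By (2) and (7), one plain VEM step sends every component to $(0,I+\mu\mu^T)+O(|z|)$. A second step sends it to $(0,I)+O(|z|)$.

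**Part (2).** MVEM commutes with invertible affine changes of the data, so we may standardize by the sample mean and covariance. With probability tending to one, the transformed start lies in the open set $U_r$, the sixth moment is at most $\Gamma$, and $\|F-\mathrm{Id}\|\le N^{-1/3}$. The last assertion follows from the central limit theorem for moments through order four. Now repeat part (1) with $\chi=N^{-1/3}$, noting that $k=O(\log^2N)\le1/\chi$ for large $N$.

**Part (3).** MEM preserves the form with equal weights, means $(\mu,\pm\theta)$ and common covariance $\operatorname{diag}(p,q)$. Neither $|\mu|$ nor $|p-1|$ increases.

Put $\beta_k=\theta_k/q_k$ and $f_k=f(\beta_k)$, where $f$ now refers to Gaussian data and is given by (14) with $a=0$. Then

$$\theta_{k+1}=(1-\eta_k)\theta_k+\eta_kf_k,\qquad q_{k+1}=(1-\eta_k)q_k+\eta_k(1-f_k^2).$$

It follows that

$$\beta_{k+1}-\beta_k=\frac{\eta_k}{q_{k+1}}\big(f_k-\beta_k(1-f_k^2)\big)=-\frac{\eta_k}{q_{k+1}}\big(\tfrac23\beta_k^7+O(\beta_k^9)\big). \tag{17}$$

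The quantity $s_k=q_k-1+f_k^2$ satisfies $s_{k+1}=(1-\eta_k)s_k+f_{k+1}^2-f_k^2$. Suppose that $\beta_0\ge\dots\ge\beta_k>0$. Since $f$ is increasing and $|1-\eta_i|\le1$, telescoping gives $|s_k|\le|s_0|+f_0^2=O(r)$. Therefore

$$q_{k+1}=1-f_k^2+(1-\eta_k)s_k\ge\tfrac12,$$

and (17) gives $0<\beta_k-C\beta_k^7\le\beta_{k+1}\le\beta_k$.

By induction these bounds hold for all $k$. They imply $\beta_{k+1}^{-6}\le\beta_k^{-6}+C'$. Since $\beta_0\ge a$ and $\theta_k\ge\beta_k/2$, the claim follows. ∎

## 5. Conclusion

MEM and MVEM have the same Jacobian at every solution, yet either can be exponentially slower than the other. In the regular example, their common local rate guarantees fast convergence within distance $c/\kappa$ of the solution. No polynomial guarantee for MVEM holds at distance $C\kappa^{-1/40}$, and we do not claim that this exponent is sharp. A rule that tunes the momentum of VEM therefore needs more than the local rate, even when it knows that rate exactly.

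The exponential stall is proved for populations and for constructed finite data sets. For $N$ independent draws, sampling errors in the third and fourth moments limit our argument to about $\sqrt N$ iterations.

## References

1. Z. Assylbekov, A. Legg and A. Pak, "Learning overspecified Gaussian mixtures exponentially fast with the EM algorithm", arXiv:2506.11850, 2025.
2. L. Chen and J. Bruna, "Beyond the edge of stability via two-step gradient updates", arXiv:2206.04172, 2022.
3. A.P. Dempster, N.M. Laird and D.B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm", J. Royal Statistical Society B, Vol. 39, pp. 1–38, 1977.
4. S.S. Du, C. Jin, J.D. Lee, M.I. Jordan, B. Póczos and A. Singh, "Gradient descent can take exponential time to escape saddle points", Advances in Neural Information Processing Systems 30, 2017.
5. R. Dwivedi, N. Ho, K. Khamaru, M.J. Wainwright, M.I. Jordan and B. Yu, "Sharp analysis of Expectation-Maximization for weakly identifiable models", AISTATS, PMLR Vol. 108, 2020.
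6. Y. He and C. Liu, "The dynamic ECME algorithm", arXiv:1004.0524, 2010.
7. C. Jin, Y. Zhang, S. Balakrishnan, M.J. Wainwright and M.I. Jordan, "Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences", Advances in Neural Information Processing Systems 29, 2016.
8. S.M. Meerkov, "Principle of vibrational control: theory and applications", IEEE Trans. Automatic Control, Vol. 25, pp. 755–762, 1980.
9. B.C. Peters and H.F. Walker, "An iterative procedure for obtaining maximum-likelihood estimates of the parameters for a mixture of normal distributions", SIAM J. Applied Mathematics, Vol. 35, pp. 362–378, 1978.
10. T. Ren, F. Cui, S. Sanghavi and N. Ho, "Beyond EM algorithm on over-specified two-component location-scale Gaussian mixtures", arXiv:2205.11078, 2022.
11. J. Sexton and A.R. Swensen, "ECM-algorithms that converge at the rate of EM", Discussion Paper 244, Statistics Norway, 1999.
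12. P.D. Seymour and T. Zaslavsky, "Averaging sets: a generalization of mean values and spherical designs", Advances in Mathematics, Vol. 52, pp. 213–240, 1984.
13. D.A. van Dyk and X.-L. Meng, "On the orderings and groupings of conditional maximizations within ECM-type algorithms", J. Computational and Graphical Statistics, Vol. 6, pp. 202–223, 1997.
14. J. Wang, V. Charisopoulos and M. Fazel, "Local linear convergence of gradient methods for overparameterized Gaussian mixtures", arXiv:2605.30936, 2026.
15. L. Xu, "Comparative analysis on convergence rates of the EM algorithm and its two modifications for Gaussian mixtures", Neural Processing Letters, Vol. 6, pp. 69–76, 1997.
16. L. Xu and M.I. Jordan, "On convergence properties of the EM algorithm for Gaussian mixtures", Neural Computation, Vol. 8, pp. 129–151, 1996.
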